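# Trend maps for repairable systems without a repair model: finite-sample validity and exact detection boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a SiZer-type map that shows, from one failure record, where a repairable system deteriorates and where it improves. Its colours refer to the stochastic order of the conditional laws of the times between failures. They hold simultaneously with prescribed confidence, in finite samples and for every simple counting process. We find the exact first-order detection boundary among all maps with this guarantee, both for gradual episodes with a square-integrable score and for bursts of logarithmic length with finitely many phases. The map attains both boundaries. In regular trend-renewal and modulated renewal processes it also attains the boundary of an oracle who knows the repair law, in two cases. In the first, the logarithm of the renewal variable has a log-concave density. In the second, no log-concavity is needed, and a stable period is followed by a deterioration that continues to the end of the episode.

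*Keywords:* ROCOF; SiZer; Trend-renewal process; Stochastic order; Minimax detection.
*2010 MSC:* 62G10, 62G20, 62N05

**Nomenclature**

| | |
|---|---|
| ROCOF | Rate of occurrence of failures |
| NHPP | Nonhomogeneous Poisson process |
| TRP | Trend-renewal process |
| $Qf$ | Integral of $f$ with respect to $Q$ |
| $Q\preceq Q'$ | $Q'$ is stochastically larger than or equal to $Q$ |
| $\Phi$ | Continuous nonincreasing real functions on the compact interval $[0,\infty]$ |
| $KL(P,Q)$ | Kullback–Leibler divergence, $P\log(dP/dQ)$ |
| $a_n\asymp b_n$ | $a_n/b_n$ is bounded away from $0$ and $\infty$ |

## 1. INTRODUCTION

Maintenance decisions depend on knowing when a repairable system starts to wear out and when an intervention has improved it (Ascher and Feingold[1]). Gámiz *et al.*[2] addressed this question by adapting the SiZer map of Chaudhuri and Marron[3] to the ROCOF. They work under Aalen's multiplicative intensity model, prove pointwise asymptotic normality of a slope estimator, and use approximate simultaneous quantiles. They leave open the construction of a map outside Aalen's model.

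This restriction matters, because the effect of a repair is seldom known. Neither the trend-renewal process of Lindqvist *et al.*[4] nor the modulated renewal process of Cox[5] has Aalen's form when its repair law is unknown. Poisson-based trend tests can report a trend in an ordinary renewal process (Lewis and Robinson[6]). Corrected tests exist, see Kvaløy and Lindqvist[7], but they test one global hypothesis and do not locate the changes.

Multiscale theory provides local statements for independent observations. Dümbgen and Spokoiny[8] obtained exact detection constants in Gaussian white noise. Dümbgen and Walther[9], the work closest to ours, gave finite-sample statements on increases of a density or a failure rate from an i.i.d. sample. For densities they found the sharp constant $\sqrt{24}$ in terms of the minimal slope. Dümbgen[10] used local ranks to test monotonicity with an unknown error law. Rohde[11] proved a lower bound in terms of Fisher information and gave a rate-optimal signed-rank test, and Rohde[12] obtained sharp adaptation in a two-sample problem.

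The purpose of this paper is to remove the repair model altogether and to determine what this costs. One map has the following properties.

- Its colours are simultaneously valid for every simple counting process, whenever observation stops (Theorem 1).
- For gradual episodes with a square-integrable score, and for short bursts with finitely many phases, it attains the exact minimax boundary among maps with that guarantee (Theorems 2 and 3).
- Under conditions B1–B3, it matches an oracle who knows the repair model, for every piecewise continuous trend shape, if the log-renewal density is log-concave. This covers the NHPP, the modulated renewal process, and the Weibull, gamma and lognormal TRPs (Theorem 4(a)).
- Without log-concavity, model-free validity can have a positive cost in the worst case. The cost disappears when the episode follows a stable period and deterioration continues to its end (Theorem 4(b)).

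To our knowledge, no earlier method combines validity for arbitrary failure processes with sharp local power. The last property comes from letting statistics that cannot certify a direction decide where the significance level is spent.

Several tools are borrowed. The local statistics are betting scores in the sense of Ramdas *et al.*[13], and Arnold *et al.*[14] use such scores to test stochastic dominance between two outcomes. The duality in Appendix D is an instance of the link between optimal bets and information projections (Larsson *et al.*[15]). Weighted Bonferroni calibration across scales appears in Walther and Perry[16], and sequential spending of the level in Tian and Ramdas[17]. The information number $I^*$ of Section 5 is due to Feng *et al.*[18]. The lower bounds use truncated likelihood ratios, as in [8].

Section 2 defines trend for a general failure process. Section 3 constructs the map, and Section 4 gives the detection boundaries. Section 5 compares the map with model-based oracles, and Section 6 discusses limitations. The proofs are in the appendices.

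## 2. TREND IN A GENERAL FAILURE PROCESS

### 2.1. Conditional laws and honest maps

Let $0=T_0<T_1<\cdots$ be the failure times and $X_i=T_i-T_{i-1}$ the gaps. If failures cease, all remaining gaps are infinite. The gaps are adapted to a filtration $(\mathcal F_i)$, and $Q_i$ is the conditional law of $X_i$ given $\mathcal F_{i-1}$. Nothing else is assumed.

A *window* $(j,k]$ consists of gaps $j+1,\dots,k$ and spans the period $[T_j,T_k]$. A *map* colours some completed windows. Blue asserts that the system deteriorated within the window, and it is false if

$$Q_{j+1}\preceq Q_{j+2}\preceq\cdots\preceq Q_k. \tag{1}$$

Red asserts improvement, and it is false if the reversed chain holds. A map is *honest* at level $\alpha\in(0,1)$ if, for every failure process, the probability of at least one false colour is at most $\alpha$.

At this level of generality the unconditional ROCOF cannot be the target. A periodic NHPP with a uniformly random phase has constant ROCOF, although each of its records comes from an NHPP with a nonconstant trend.

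### 2.2. A family of repair models

Several standard models have the form

$$\int_0^{X_i} z(u)\,\lambda(T_{i-1}+u)\,du=\xi_i, \tag{2}$$

where the $\xi_i$ are i.i.d. with law $F$ on $(0,\infty)$. The trend $\lambda$ is positive, measurable and locally bounded. The age effect $z$ is positive, and $H(x)=\int_0^x z$ is finite and tends to infinity. If (2) has no solution, then $X_i=\infty$.

Taking $z=1$ gives the TRP, and taking $F$ standard exponential gives the modulated renewal process. With both choices we obtain the NHPP with ROCOF $\lambda$.

## 3. DEVELOPMENT OF A MODEL-FREE SIZER

### 3.1. Local statistics

A *pattern* is a tuple $(e_1,\dots,e_L)$, $L\ge2$, of functions on $[0,\infty]$ with $e_q>-1$ and $\sum_q e_q=0$. Each function is continuous and piecewise linear, has finitely many rational knots with rational values, and is constant after the last knot.

A pattern is *blue* if all tail sums $e_q+\dots+e_L$ are nonincreasing, so that it rewards short gaps late in the window. It is *red* if all tail sums are nondecreasing. Fix an enumeration $\nu=1,2,\dots$ of all patterns, including those that are neither blue nor red.

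A *probe* $\pi=(\nu,r,\rho)$, with integers $r,\rho\ge0$, consists of a pattern, a block length $b=2^r$ and a stake $\theta=2^{-\rho}$. The block length plays the role of the bandwidth. On the window $(j,j+Lb]$ the probe gives

$$E_j(\pi)=\prod_{q=1}^{L}\ \prod_{i=j+(q-1)b+1}^{j+qb}\bigl(1+\theta e_q(X_i)\bigr). \tag{3}$$

We use the weights

$$\omega_k=\frac1{\log_2(k+1)}-\frac1{\log_2(k+2)},\qquad \omega(\pi)=\omega_\nu\,\omega_{r+1}\,\omega_{\rho+1}.$$

They satisfy $\sum_{k\ge1}\omega_k=1$ and $1/\omega_k=O(k\log^2(k+2))$.

### 3.2. Colouring rule and validity

The map is built in two steps.

- **Origins.** Index $0$ is an origin of weight $1/2$. Any probe $\pi$ raises an *alarm* at index $(k+L)b$, $k\ge1$, if $E_{kb}(\pi)\ge1/\omega_k$. Its $v$th alarm is an origin of weight $\omega(\pi)\omega_v/2$.
- **Colours.** For each origin $\tau$ of weight $W$, each blue or red probe $\pi$, and each $k\ge1$, put $j=\tau+kb$. The window $(j,j+Lb]$ receives the colour of $\pi$ if

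$$E_j(\pi)\ge \frac{2}{\alpha\,W\,\omega(\pi)\,\omega_k}. \tag{4}$$

An alarm makes no claim about the system. It restarts the count $k$, and so lowers the thresholds of the windows that follow it. The colour of a window depends only on the data up to its end. The map therefore applies under time truncation, failure truncation or continuous monitoring.

**Theorem 1.**

*(a) The map is honest at level $\alpha$.*

*(b) In model (2), for any $z$, $F$ and $\lambda$, the following holds with probability at least $1-\alpha$. The span of every blue window contains $t<t'$ with $\lambda(t)<\lambda(t')$, and the span of every red window contains $t<t'$ with $\lambda(t)>\lambda(t')$.*

In model (2), $K+1$ disjoint windows of alternating colours therefore certify at least $K$ trend changes. The windows may belong to different scales.

## 4. THE DETECTION BOUNDARY

### 4.1. Preamble

We consider sequences of processes indexed by $n\to\infty$. An *episode* is a window $(J,J+m]$, where $m=m_n$ is deterministic and $J=O_P(n)$ is a stopping index. The process outside the episode is unrestricted. The episode is *detected* if some window inside it is coloured blue. Put

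$$\ell=\log(n/m).$$

Results for red are symmetric. In all lower bounds, the competing maps may be randomized, may use the entire record, and may depend on $n$, $m$ and the shape of the episode.

### 4.2. Gradual episodes

We use the following conditions.

A1. $\ell/m\to0$ and $\ell/\log\log n\to\infty$. We write $\delta=(\ell/m)^{1/2}$.

A2. $P$ is a law on $(0,\infty)$. The score $t\mapsto s_t$ is a bounded, almost everywhere continuous map from $[0,1]$ to $L^2(P)$, with $Ps_t=0$.

A3. $m^{-1}\sum_{i=1}^m\Delta_i\to0$ in probability, where
$$\Delta_i=\sup_{|f|\le1}\left|\delta^{-1}(Q_{J+i}f-Pf)-P(s_{i/m}f)\right|.$$

Thus $dQ_{J+i}\approx(1+\delta s_{i/m})\,dP$. Neither a density nor any moment of $P$ is required.

Let $\mathcal N$ be the closed convex cone of $h\in L^2(dt\otimes P)$ such that $Ph_t=0$ for almost every $t$, and $t\mapsto P(h_t\phi)$ is almost everywhere nonincreasing for each $\phi\in\Phi$. These are the directions compatible with (1). Define

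$$d(s)=\inf_{h\in\mathcal N}\|s-h\|.$$

**Theorem 2.** *Assume A1 and A2.*

*(a) If $d(s)^2>2$, the map of Section 3 detects every episode satisfying A3 with probability tending to one.*

*(b) If $d(s)^2<2$, then for any sequence of honest maps there are processes with independent gaps and episodes satisfying A3 whose detection probability has upper limit at most $\alpha$.*

### 4.3. Short bursts

When $m$ is of order $\log n$, the gap law must change by a fixed amount. Let $P_1,\dots,P_R$ be arbitrary fixed laws on $(0,\infty)$, and set

$$D=\inf\left\{\frac1R\sum_{q=1}^R KL(P_q,S_q):\ S_1\preceq\cdots\preceq S_R\text{ are laws on }[0,\infty]\right\}.$$

A *burst* is an episode with $Q_{J+i}=P_{\lceil Ri/m\rceil}$ for $1\le i\le m$.

**Theorem 3.** *Assume that $m/\log n\to\beta\in(0,\infty)$.*

*(a) If $\beta D>1$, the map of Section 3 detects every such burst with probability tending to one.*

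*(b) If $\beta D<1$, then for any sequence of honest maps there are processes with independent gaps and such bursts whose detection probability has upper limit at most $\alpha$.*

Both theorems compare $\ell$ with the information that separates the episode from (1). This information is $m\delta^2d(s)^2/2$ in Theorem 2 and $mD$ in Theorem 3.

## 5. APPLICATION TO REPAIR MODELS

We now compare the map with methods that know model (2), including $z$ and $F$. Assume the following.

B1. $\log\xi_1$ has a positive, continuously differentiable density $p$, and for some $u_0>0$,
$$\int\sup_{|u|\le u_0}\frac{p'(y+u)^2}{p(y)}\,dy<\infty.$$

B2. $\mathbb E H^{-1}(c\xi_1)<\infty$ for some $c>1$. We write $\mu=\mathbb E H^{-1}(\xi_1)$ and $w=\mu m$.

B3. The trend $\lambda=\lambda_n$ takes values in $[1/c,c]$. For a fixed piecewise continuous $g$ on $[0,1]$ and some $a\in[n\mu/2,n\mu]$,
$$\log\lambda(t)=\delta\,g\bigl((t-a)/w\bigr),\qquad a\le t\le a+w.$$

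Condition B1 holds for Weibull, gamma and lognormal laws. By the Cauchy–Schwarz inequality it also holds for their finite mixtures. For a TRP with finite mean, B2 holds for every $c$.

Let $\psi=p'/p$, and let $\psi^*$ be its projection in $L^2(p)$ on the nonincreasing functions. Put

$$I=\int\psi^2p,\qquad I^*=\int(\psi^*)^2p.$$

Then $0<I^*\le I$, with equality exactly when $p$ is log-concave (Feng *et al.*[18], Theorem 2). Let $g_\downarrow$ be the projection of $g$ in $L^2[0,1]$ on the nonincreasing functions, and put $g_+=g-g_\downarrow$. In this section, *detection* means that a period inside $[a,a+w]$ is coloured blue.

**Theorem 4.** *Assume model (2), A1 and B1–B3.*

*(a) If $I^*\|g_+\|^2>2$, the detection probability of the map of Section 3 tends to one.*

*If $I\|g_+\|^2<2$, take any methods that have the guarantee of Theorem 1(b) for this one pair $(z,F)$. There are trends satisfying B3 for which their detection probability has upper limit at most $\alpha$.*

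*(b) Assume in addition that $\lambda=1$ on $[0,a)$, and that $g$ is not almost everywhere nonincreasing on any interval $(t,1)$. If $I\|g\|^2>2$, the detection probability of the map tends to one.*

*If $I\|g\|^2<2$, take any methods that colour something with probability at most $\alpha$ when $\lambda\equiv1$. There are such trends for which their detection probability has upper limit at most $\alpha$.*

For log-concave $p$ the two bounds in (a) coincide, so knowledge of the repair model brings no first-order gain. For example, take the ramp $g(t)=\kappa(t-1/2)$ with $\kappa>0$. In an NHPP we have $I=1$, and the boundary is $\kappa=\sqrt{24}$, the constant of Dümbgen and Walther[9]. The same constant holds for every modulated renewal process satisfying B2. For a Weibull TRP with shape $\sigma$ it is $\sqrt{24}/\sigma$. The same map attains all of these.

For nondecreasing $g$, Appendix E shows that the score of the episode satisfies

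$$d(s)^2=I^*\|g_+\|^2. \tag{5}$$

Suppose that $p$ is not log-concave, as can happen for a mixture of good and defective repairs. Choose the ramp so that $I^*\kappa^2<24<I\kappa^2$. By Theorem 2(b), no honest map detects this score in all surroundings. By Theorem 4(b), our map detects it after a stable period, while remaining honest for every process.

## 6. CONCLUDING REMARKS

Simultaneous inference on deterioration and improvement does not require Aalen's model or any substitute for it. In the situations described by Theorem 4, with log-concavity in part (a), dropping the model costs nothing to first order.

The validity is finite-sample, but the power results are asymptotic. The weights were chosen for simplicity, and we make no claim about power in small datasets. Deleting probes preserves Theorem 1. The power theorems remain true if one keeps only $r,\rho\le\log_2 n$ and $\nu\le\nu_n$, for any $\nu_n\to\infty$.

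Outside model (2), the colours describe conditional laws. They may therefore reflect clustering of failures as well as ageing. The exact boundary after a stable period, for shapes not covered by the matching bounds above, remains open.

## Appendix A. PROOF OF THEOREM 1

(a) Fix a blue probe, an integer $k$, and the label of an origin (zero, or the $v$th alarm of a given probe). The weight $W$ is then deterministic and $j=\tau+kb$ is a stopping index. We work on $\{j<\infty\}$. Let $q(i)$ be the block containing gap $i$. The product

$$Z=\prod_{i=j+1}^{j+Lb}\frac{1+\theta e_{q(i)}(X_i)}{1+\theta Q_ie_{q(i)}}$$

has conditional mean one given $\mathcal F_j$. Let $\bar Q_q$ be the average of the $Q_i$ in block $q$, and let $\phi_q=e_q+\dots+e_L\in\Phi$. Since $\phi_1=0$, summation by parts gives

$$\sum_iQ_ie_{q(i)}=b\sum_{q=2}^L(\bar Q_q-\bar Q_{q-1})\phi_q.$$

On the event (1) this is nonpositive. By $1+x\le e^x$, the product of the denominators of $Z$ is then at most one, so $E_j(\pi)\le Z$. Markov's inequality bounds the probability that (1) and (4) both hold by $\alpha W\omega(\pi)\omega_k/2$. These bounds sum to at most $\alpha/2$. The argument for red is symmetric.

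(b) Fix the same labels. After $T_j$, generate a second process from the same $\xi_i$, using the trend $\tilde\lambda(t)=\inf_{[T_j,t]}\lambda$. Each gap ends when the integral in (2) first reaches $\xi_i$. The conditional distribution functions of its gaps are

$$x\mapsto F\left(\int_0^xz(u)\tilde\lambda(\tilde T_{i-1}+u)\,du\right).$$

They are nonincreasing in $i$. By the proof of (a), the statistic $\tilde E_j(\pi)$ of the second process has conditional mean at most one.

If $\lambda$ is nonincreasing on $[T_j,T_{j+Lb}]$, the two processes agree on the window and $E_j(\pi)=\tilde E_j(\pi)$. The same union bound applies. For red, use the running supremum. ∎

## Appendix B. AUXILIARY RESULTS

The first lemma approximates a function of time and gap length by probes.

**Lemma 1.** *Let $t\mapsto e_t$ be a piecewise continuous map from $[0,1]$ to $C[0,\infty]$ with $\int_0^1e_t\,dt=0$. Let $m\to\infty$. Suppose that either $0<\vartheta\to0$, or $\vartheta=1$ and $\inf e>-1$.*

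*For each $\varepsilon>0$ there are deterministic probes $\pi$, with $\nu$ bounded, $b\asymp m$ and $\theta\asymp\vartheta$, that have the following property for large $m$. For any $J$ and any $j\in[J,J+b]$, the window of $E_j(\pi)$ ends by $J+m-b$, and*

$$E_j(\pi)=\prod_{i=1}^m\bigl(1+\vartheta f_i(X_{J+i})\bigr).$$

*The functions $f_i$ are determined by $\pi$, $\vartheta$ and $j-J$, and satisfy*

$$\sum_if_i=0,\qquad \inf e-\varepsilon\le f_i\le\sup e+\varepsilon,\qquad \frac1m\sum_i\|f_i-e_{i/m}\|_\infty\le\varepsilon.$$

*If $\int_t^1e_u\,du\in\Phi$ for all $t$, the probes can be taken blue.*

*Proof.* Fix a large $L_0$. Choose a power of two $b$ with $L_0\le m/b<2L_0$, and put $L=\lfloor m/b\rfloor-2$. Then $j+Lb\le J+m-b$. Let $\bar e_q$ be the average of $e_t$ over $((q-1)/L,q/L]$. These functions sum to zero, and their tail sums are $L$ times the tail integrals of $e$.

Write $\vartheta=\theta\gamma$ with $\theta=2^{-\rho}$. If $\vartheta=1$, take $\gamma=1$. Otherwise take $\gamma\in(\gamma_0/2,\gamma_0]$, where $\gamma_0>0$ is fixed with $\gamma_0\sup|e|\le1/2$. The tuples $\gamma\bar e$ lie in a compact set, and their entries stay uniformly above $-1$.

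Interpolate the tail sums of $\gamma\bar e$ on a fine rational grid, and round the values down to a fine rational lattice. Both operations preserve monotonicity and the zero function. Hence finitely many patterns approximate all these tuples to any given uniform accuracy, and they are blue when required.

Let $f_i$ be $1/\gamma$ times the pattern function applied to gap $J+i$, and let $f_i=0$ outside the window. Then $\sum_i f_i=0$. A gap $J+i$ in block $q$ satisfies $|i/m-q/L|\le4/L_0$, and at most a fraction $3/L_0$ of the gaps lie outside the window. The remaining bounds follow from piecewise continuity when $L_0$ is large and the approximation is fine. ∎

In all our applications $m\le n$ and $1/\vartheta\le n$, so

$$\log(1/\omega(\pi))=O(\log\log n). \tag{B.1}$$

**Lemma 2.** *Assume A2 and A3, with any $\delta\to0$ such that $m\delta^2\to\infty$. Let $e$ be continuous on $[0,1]\times[0,\infty]$ with $\int_0^1e_t\,dt=0$, and let $\varepsilon>0$. There are probes as in Lemma 1, with $\vartheta=\delta$, such that for every $\mathcal F_J$-measurable $j\in[J,J+b]$,*

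$$\Pr\left\{\log E_j(\pi)\ge m\delta^2\left(\langle s,e\rangle-\tfrac12\|e\|^2-\varepsilon\right)\right\}\to1.$$

*Proof.* We have $\log(1+\delta f_i)=\delta f_i-\delta^2f_i^2/2+O(\delta^3)$. Since $\sum_iPf_i=0$, condition A3 gives

$$\sum_iQ_{J+i}\log(1+\delta f_i)=\delta^2\sum_i\left[P(s_{i/m}f_i)-\tfrac12Pf_i^2\right]+o_P(m\delta^2).$$

The difference between $\log E_j(\pi)$ and the left side is a martingale sum with variance $O(m\delta^2)$, so it is $o_P(m\delta^2)$. Apply Lemma 1 with a sufficiently small tolerance to replace $f_i$ by $e_{i/m}$. The resulting Riemann sums converge by A2. ∎

The next two lemmas serve for the lower bounds.

**Lemma 3.** *Let $\mathbb Q,\mathbb P_1,\dots,\mathbb P_M$ be laws, with $M\to\infty$, and let $\mathcal G_0\subset\dots\subset\mathcal G_M$ be $\sigma$-fields with $\mathbb P_k=\mathbb Q$ on $\mathcal G_{k-1}$. Suppose that, on an event $B_k\in\mathcal G_k$, the law $\mathbb P_k$ has a $\mathcal G_k$-measurable density with respect to $\mathbb Q$ that is at most $M^{1-\varepsilon}$, for a fixed $\varepsilon>0$. If $\min_k\mathbb P_k(B_k)\to1$, then*

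$$\sup_A\Bigl|M^{-1}\sum_k\mathbb P_k(A)-\mathbb Q(A)\Bigr|\to0.$$

*Proof.* Let $Z_k$ equal the density on $B_k$ and zero elsewhere, and let $Y_k=\mathbb E_{\mathbb Q}(Z_k\mid\mathcal G_{k-1})$. Agreement on $\mathcal G_{k-1}$ gives $Y_k\le1$, while $\mathbb E_{\mathbb Q}Y_k=\mathbb P_k(B_k)\to1$ uniformly in $k$. By orthogonality,

$$\mathbb E_{\mathbb Q}\Bigl(M^{-1}\sum_k(Z_k-Y_k)\Bigr)^2\le M^{-2}\sum_k\mathbb E_{\mathbb Q}Z_k^2\le M^{-\varepsilon}.$$

Thus $M^{-1}\sum_k Z_k\to1$ in $L^1(\mathbb Q)$. It follows that $M^{-1}\sum_k\mathbb P_k(A)\ge\mathbb Q(A)-o(1)$ uniformly in $A$. Taking complements completes the proof. ∎

We apply Lemma 3 with $M$ disjoint slots, where $\mathbb P_k$ has its episode in slot $k$. Let $A$ be the event that a window inside some slot is blue. If all such colours are false under $\mathbb Q$, then $\mathbb Q(A)\le\alpha$, and therefore

$$\min_k\mathbb P_k(\text{detection in slot }k)\le\alpha+o(1). \tag{B.2}$$

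Independent randomization does not affect this argument.

**Lemma 4.** *Assume A1. Consider $O(m)$ consecutive gaps after a stopping index. Suppose that under $\mathbb P$ their conditional laws are $(1+\delta\zeta_i)S_i$, where the laws $S_i$ and the functions $\zeta_i$ are predictable. Suppose also that $S_i\zeta_i^2\le C$, and that for each $\eta>0$ the quantities $S_i(\zeta_i^21\{\delta|\zeta_i|>\eta\})$ are bounded by a deterministic sequence tending to zero. Then, under $\mathbb P$,*

$$\sum_i\log\bigl(1+\delta\zeta_i(X_i)\bigr)=\frac{\delta^2}{2}\sum_iS_i\zeta_i^2+o_P(\ell).$$

*Proof.* The conditional mean of the $i$th term is $S_i\chi(\delta\zeta_i)$, where $\chi(y)=(1+y)\log(1+y)-y$. We have $0\le\chi(y)\le y^2$, and $\chi(y)\sim y^2/2$ at zero. The conditional means therefore sum to $\frac12\delta^2\sum_i S_i\zeta_i^2+o(\ell)$. Since $(1+y)\log^2(1+y)\le y^2$, the conditional variances sum to $O(\ell)$. Chebyshev's inequality finishes the proof. ∎

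## Appendix C. PROOF OF THEOREM 2

(a) Let $\mathcal C$ be the convex cone of continuous $e$ with $\int_0^1e_t\,dt=0$ and $\int_t^1e_u\,du\in\Phi$ for all $t$. Let $e^*$ be the projection of $s$ on the closure of $\mathcal C$ in $L^2(dt\otimes P)$, and put $h=s-e^*$. Then $\langle h,e^*\rangle=0$, and $\langle h,e\rangle\le0$ for all $e\in\mathcal C$.

Take $e_t=-\kappa'(t)\phi$, where $\phi\in\Phi$ and $\kappa\ge0$ is smooth with compact support in $(0,1)$. This belongs to $\mathcal C$, so $\int\kappa'(t)P(h_t\phi)\,dt\ge0$. Hence $P(h_t\phi)$ is almost everywhere nonincreasing in $t$.

The choices $\phi=\pm1$ show that $Ph_t$ is constant. The constant is zero because $s$ and $e^*$ have total integral zero. Thus $h\in\mathcal N$, and

$$\sup_{e\in\mathcal C}\left(\langle s,e\rangle-\tfrac12\|e\|^2\right)\ge\tfrac12\|e^*\|^2\ge\tfrac12d(s)^2. \tag{C.1}$$

Suppose that $d(s)^2>2$. Lemma 2 gives $\varepsilon>0$ and blue probes such that $\log E_j(\pi)\ge(1+\varepsilon)\ell$ with probability tending to one. Here $j=kb$ is the first positive multiple of $b$ that is at least $J$.

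Since $k=O_P(n/m)$, relation (B.1) and A1 show that the logarithm of the threshold (4) for origin $0$ is at most $(1+o_P(1))\ell$. The window is therefore blue with probability tending to one.

(b) Choose $h\in\mathcal N$ with $\|s-h\|^2<2$. We may assume that $h$ is constant on the cells of a product of two finite partitions into intervals. Indeed, averaging over such cells approximates $h$ in $L^2$. It also preserves $\mathcal N$, because averaging is self-adjoint and preserves monotonicity in each variable, and bounded nonincreasing functions are $L^2(P)$ limits of elements of $\Phi$. In particular, $h$ is bounded.

Divide the first gaps into $M=\lfloor n/m\rfloor$ slots of length $m$. Under $\mathbb Q$ the gaps are independent, the $i$th gap of each slot has law $(1+\delta h_{i/m})P$, and later gaps have law $P$. Relation (1) holds in every slot.

Let $\tilde s_t$ be $s_t$ truncated at $\pm\delta^{-1/2}$ and recentred. Define $\mathbb P_k$ by replacing $h$ with $\tilde s$ in slot $k$. This slot satisfies A3, since $P|\tilde s_t-s_t|\le2\delta^{1/2}Ps_t^2$.

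Lemma 4 applies with $\zeta_i=(\tilde s_{i/m}-h_{i/m})/(1+\delta h_{i/m})$, because $\delta\|\zeta_i\|_\infty\to0$ uniformly. By A2 and bounded convergence, under $\mathbb P_k$,

$$\log\frac{d\mathbb P_k}{d\mathbb Q}=\left(\tfrac12\|s-h\|^2+o_P(1)\right)\ell.$$

The law of this ratio does not depend on $k$, and $\log M\sim\ell$. Lemma 3 applies with $\mathcal G_k$ generated by the first $km$ gaps, and (B.2) proves the claim. ∎

## Appendix D. PROOF OF THEOREM 3

(a) Let $\mathcal K$ be the cone of tuples in $C[0,\infty]^R$ with sum zero and tail sums in $\Phi$. For positive tuples $f$, put $V(f)=R^{-1}\sum_qP_q\log f_q$. Let $V^*\le\log R$ be the supremum of $V$ over the positive elements of $1+\mathcal K$. We first show that $V^*\ge D$.

The set $U=\{f>0:V(f)>V^*\}$ is nonempty, open, convex and disjoint from $1+\mathcal K$. By the Hahn–Banach and Riesz theorems there are signed measures $S_q$, not all zero, such that $S(f)=R^{-1}\sum_qS_qf_q$ satisfies

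$$S(f)>S(1+e)\qquad(f\in U,\ e\in\mathcal K).$$

The set $U$ is stable under addition of nonnegative functions, so each $S_q$ is nonnegative. Since $\mathcal K$ is a cone, $S\le0$ on $\mathcal K$. Take $e_q=-\phi$ and $e_{q+1}=\phi$, with all other entries zero. This gives $S_{q+1}\phi\le S_q\phi$ for every $\phi\in\Phi$. The masses of the $S_q$ are therefore equal, and after normalization $S_1\preceq\dots\preceq S_R$ are probability laws.

For continuous functions $u_q$, let $f_q=\exp(u_q)/S_q\exp(u_q)$. Then $S(f)=S(1)$, so $f\notin U$. This means that

$$R^{-1}\sum_q\bigl(P_qu_q-\log S_q\exp(u_q)\bigr)\le V^*.$$

The Donsker–Varadhan formula states that, on a compact metric space, $KL(P,S)$ is the supremum of $Pu-\log S\exp(u)$ over continuous $u$. Hence $D\le V^*$.

If $\beta D>1$, choose $e\in\mathcal K$ with $1+e>0$ and $\beta V(1+e)>1$. Apply Lemma 1 to the step function $t\mapsto e_{\lceil Rt\rceil}$, with $\vartheta=1$ and a small tolerance. The factors in (3) are bounded away from zero and infinity. The martingale law of large numbers gives $\log E_j(\pi)\ge(1+\varepsilon)\log n$ for some $\varepsilon>0$, with probability tending to one. As in Appendix C, the logarithm of the threshold is at most $(1+o_P(1))\log n$.

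(b) Choose ordered laws $S_q$ with $\beta R^{-1}\sum_q KL(P_q,S_q)<1$. We first remove any mass at $0$ and $\infty$. Let $S_q^y$ be the image of $S_q$ under clipping to $[1/y,y]$, and put

$$S_q'=(1-\eta)S_q^y+\eta R^{-1}\sum_{q'}P_{q'}.$$

These are ordered laws on $(0,\infty)$. We have $S_q'\ge(1-\eta)S_q$ on $(1/y,y)$, and $S_q'\ge\eta P_q/R$ everywhere. Therefore

$$\limsup_{y\to\infty}KL(P_q,S_q')\le KL(P_q,S_q)-\log(1-\eta).$$

For small $\eta$ and large $y$, the average divergence $D'=R^{-1}\sum_qKL(P_q,S'_q)$ still satisfies $\beta D'<1$.

Use the slots of Appendix C. Under $\mathbb Q$, the $i$th gap of each slot has law $S'_{\lceil Ri/m\rceil}$. Under $\mathbb P_k$, slot $k$ contains the burst. By the law of large numbers, $\log(d\mathbb P_k/d\mathbb Q)=(\beta D'+o_P(1))\log M$ under $\mathbb P_k$. Lemma 3 and (B.2) complete the proof. ∎

## Appendix E. PROOF OF THEOREM 4

Let $J(t)$ denote the index of the first failure after time $t$.

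**Lemma 5.** *Assume B2 and $1/c\le\lambda\le c$. Then $J(t)=O_P(1+t)$ and $T_{J(t)}-t=O_P(1)$. If also $|\log\lambda|\le C\delta$ on $[t,\infty)$, then*

$$\max_{i\le Cm}|T_{J(t)+i}-t-\mu i|=o_P(m).$$

*These statements are uniform in $t$ and $\lambda$.*

*Proof.* Equation (2) gives $H^{-1}(\xi_i/c)\le X_i\le H^{-1}(c\xi_i)$. The lower bound proves the first claim. It also bounds the expected number of the $T_i$ in any unit interval by a constant $C'$. Summing over the index of the last $T_i\le t$, we get

$$\Pr\{T_{J(t)}>t+y\}\le C'\sum_{k\ge0}\Pr\{H^{-1}(c\xi_1)>y+k\}.$$

By B2 this tends to zero as $y\to\infty$.

After $J(t)$, the same bounds on $X_i$ eventually hold with any fixed $c'\in(1,c)$ in place of $c$. Apply the law of large numbers to both bounds, and let $c'\downarrow1$. ∎

**Lemma 6.** *Assume B1. Let $1/c\le\lambda_0\le c$, and suppose that $\lambda_1(t)/\lambda_0(t)=\exp\{\delta g_1((t-a)/w)\}$ for $t\ge T$, where $g_1$ is fixed and bounded. Describe a gap of length $x$ that starts at $T$ by*

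$$y=\log\int_0^xz(u)\lambda_0(T+u)\,du.$$

*The density of $y$ is $p$ under $\lambda_0$, and $(1+\delta\zeta_T)p$ under $\lambda_1$. For large $n$, $|\zeta_T|$ is bounded by a fixed element of $L^2(p)$. If $(T-a)/w$ tends to a continuity point $t$ of $g_1$, then $\zeta_T\to g_1(t)\psi$ in $L^2(p)$.*

*Proof.* Under $\lambda_1$ we have $\log\xi=y+\eta(y)$, where $\exp\eta$ is a weighted average of $\lambda_1/\lambda_0$ over $[T,T+x]$. The function $\eta$ is Lipschitz, and almost everywhere

$$1+\eta'(y)=\exp(-\eta(y))\,\frac{\lambda_1(T+x)}{\lambda_0(T+x)}.$$

The density of $y$ is $p(y+\eta)(1+\eta')$, and $|\eta|+|\eta'|\le C\delta$. Hence

$$|\zeta_T(y)|\le C'\Bigl(1+\sup_{|u|\le u_0}|p'(y+u)|/p(y)\Bigr),$$

which lies in $L^2(p)$ by B1.

For fixed $y$ the length $x$ stays bounded, while $w\to\infty$. Thus $\eta/\delta\to g_1(t)$ and $\eta'/\delta\to0$. Dominated convergence gives the result. ∎

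**Detection in (a).** The colours of windows completed by time $a+w$ do not depend on the later trend, so we may set $\lambda=1$ after $a+w$. Take $J=J(a)$, and let $P$ be the law of $H^{-1}(\xi_1)$. We regard $\psi$ and $\psi^*$ as functions of $x$ through $y=\log H(x)$, and put $s_t=g(t)\psi$.

Apply Lemmas 5 and 6 with $\lambda_0=1$. The $\Delta_i$ are uniformly bounded, and $\Delta_{\lceil mt\rceil}\to0$ in probability for almost every $t$. Thus A2 and A3 hold.

Put $e_t=g_+(t)\psi^*$. The properties of projections on convex cones give

$$\langle s,e\rangle=\|e\|^2=I^*\|g_+\|^2.$$

For $h\in\mathcal N$ the function $t\mapsto P(h_t\psi^*)$ is almost everywhere nonincreasing, so $\langle e,h\rangle\le0$. The Cauchy–Schwarz inequality yields $\|s-h\|\,\|e\|\ge\|e\|^2$, and therefore

$$d(s)^2\ge I^*\|g_+\|^2. \tag{E.1}$$

Theorem 2(a) now applies. The window found in its proof ends by $J+m-b$, with $b\asymp m$. By Lemma 5, its span lies in $[a,a+w]$ with probability tending to one.

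If $g$ is nondecreasing, then $g_\downarrow$ is the mean $\bar g$ of $g$, and

$$s-e=\bar g\psi+(g-\bar g)(\psi-\psi^*).$$

This belongs to $\mathcal N$, since $P((\psi-\psi^*)\phi)\le0$ for all $\phi\in\Phi$. So (E.1) is an equality, which proves (5).

**Detection in (b).** Again set $\lambda=1$ after $a+w$. Choose $A$ large and $t_0<1$ close to one so that

$$I\left[\int_0^{t_0}g^2-\frac1{A+t_0}\Bigl(\int_0^{t_0}g\Bigr)^2\right]>2. \tag{E.2}$$

*Step 1: an alarm occurs.* Put $J'=J(a-Aw)$ and $m'=\lfloor(A+t_0)m\rfloor$. As above, $(J',J'+m']$ satisfies A2 and A3 with the same $\delta$. Its score $s'$ is $g\psi$ on $[-A,t_0]$, rescaled to $[0,1]$, where $g=0$ on $[-A,0)$.

Continuous functions with zero time integral approximate $s'-\int s'_t\,dt$ in $L^2$. The left side of (E.2) equals $(A+t_0)\|s'-\int s'_t\,dt\|^2$. Lemma 2 therefore gives $\varepsilon>0$ and deterministic probes $\pi'$, not necessarily blue, such that

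$$\Pr\{\log E_{kb'}(\pi')\ge(1+\varepsilon)\ell\}\to1.$$

Here $kb'$ is the first positive multiple of $b'$ that is at least $J'$. Let $\tau$ be the end of this window. Since $\log(1/\omega_k)\le(1+o_P(1))\ell$, the index $\tau$ is an alarm of $\pi'$ with probability tending to one.

*Step 2: few alarms precede it.* With probability tending to one, $T_{J'}<a$. On this event the first $J'$ gaps equal those of the renewal process with gaps $H^{-1}(\xi_i)$. For that process and any probe,

$$\mathbb E\,E_j(\pi)=\prod_q(1+\theta Pe_q)^b\le1.$$

Its expected total number of alarms of $\pi'$ is thus at most $\sum_k\omega_k=1$.

Between $J'$ and $\tau$ there are at most $m'/b'+1=O(1)$ further alarms of $\pi'$. The rank of $\tau$ among these alarms is therefore $O_P(1)$. By (B.1), its weight satisfies $\log(1/W)=O_P(\log\log n)$.

*Step 3: the direction is certified.* Put $J''=J(a+t_0w)$ and $m''=\lfloor(1-t_0)m\rfloor$. Lemma 5 gives $J''=J'+m'+o_P(m)$, while $J'\le\tau\le J'+m'-b'$. Hence $\tau\le J''$ with probability tending to one, and $J''-\tau=O_P(m)$.

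The episode $(J'',J''+m'']$ satisfies A2 and A3. By (E.1) and the assumption on $g$, its score has positive distance from $\mathcal N$. By (C.1) and Lemma 2, there are $\varepsilon'>0$ and blue probes $\pi$ such that

$$\Pr\{\log E_j(\pi)\ge\varepsilon'\ell\}\to1.$$

Here $j$ is the first index of the form $\tau+kb$, $k\ge1$, that is at least $J''$. If $\tau>J''$, we set $j=J''$. This choice is $\mathcal F_{J''}$-measurable and lies in $[J'',J''+b]$.

Now $k=O_P(1)$. The logarithm of the threshold (4) for origin $\tau$ is therefore $O_P(\log\log n)=o_P(\ell)$. With probability tending to one, the window is blue and, by Lemma 5, lies inside $[a,a+w]$.

**The lower bounds.** Put $g_0=g_\downarrow$ in (a), taking a bounded nonincreasing version, and put $g_0=0$ in (b). Let $M=\lfloor n/(6m)\rfloor$ and $a_k=n\mu/2+3kw$. The slots are the periods $[a_k,a_k+w]$, $1\le k\le M$.

Under $\mathbb Q$ the trend is $\exp\{\delta g_0((t-a_k)/w)\}$ on each slot, and one elsewhere. Under $\mathbb P_k$, replace $g_0$ by $g$ in slot $k$. For large $n$ these trends satisfy B3, and in (b) they equal one before the episode. Every blue period inside a slot is false under $\mathbb Q$.

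Let $\mathcal G_k$ be the failure history up to time $a_k+2w$. Then $\mathbb P_k=\mathbb Q$ on $\mathcal G_{k-1}$. Put $J=J(a_k-w)$ and $m_1=\lfloor5m/2\rfloor$. The event

$$\{T_J<a_k,\quad a_k+w<T_{J+m_1}\le a_k+2w\}$$

belongs to $\mathcal G_k$. By Lemma 5, its $\mathbb P_k$-probability tends to one uniformly in $k$.

On this event, the first $J$ gaps end before the slot, and the gaps after $J+m_1$ start after it. Only gaps $J+1,\dots,J+m_1$ therefore contribute to the likelihood ratio. Apply Lemma 6 with $g_1=g-g_0$, extended by zero. Its domination bound verifies the hypotheses of Lemma 4. Together with Lemma 5 and bounded convergence, this gives, under $\mathbb P_k$ and uniformly in $k$,

$$\log\frac{d\mathbb P_k}{d\mathbb Q}=\left(\tfrac12I\|g-g_0\|^2+o_P(1)\right)\ell.$$

In both cases $I\|g-g_0\|^2<2$, and $\log M\sim\ell$. Lemma 3 and (B.2) conclude the proof. ∎
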